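\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\title{Continuous Compressed Sensing With One Atom at a Time:\\
A Simple Proof of the Link to Low Rank Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Yang and Xie that the atomic $\ell_0$ norm of a
multichannel signal is the least rank of a positive semidefinite completion with
a Toeplitz block. In this paper, the theorem is proved by Gaussian elimination,
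with each pivot chosen so that one sinusoid is removed. One root of one
polynomial supplies the pivot, and neither the Vandermonde decomposition nor the
spectral theorem is needed. The same step gives the semidefinite formula for the
atomic norm. The accompanying guarantee of exact recovery is reduced to a single
dimension count.
\end{abstract}

\section{Introduction}

Continuous compressed sensing (CS) aims to reconstruct a sum of a few sinusoids
from some of its samples without confining the frequencies to a grid
\cite{tang}. Yang and Xie \cite{ccs} treat any number of measurement vectors
with common frequencies. Their main theorem \cite[Theorem 3]{ccs} turns the
search for the sparsest signal into low rank matrix completion (LRMC). It comes
with a guarantee of exact recovery \cite[Theorem 2]{ccs} and with a convex
counterpart \cite[Theorem 4]{ccs}, the latter found independently by Li and Chi
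\cite{lichi}. The proofs of the rank and trace formulas in
\cite{tang,exact,lichi} leave the hard direction to the Vandermonde
decomposition of Carath\'eodory and Fej\'er \cite{cf}, which writes a positive
semidefinite (PSD) Toeplitz matrix of rank $r$ as a sum of $r$ such matrices of
rank one. The classical derivation of this decomposition starts from a
polynomial in the kernel, shows that all its roots are unimodular and simple,
and rebuilds the matrix from them with positive weights \cite{gs,pisarenko}. The
simplest derivation that we know is in Gurvits and Barnum \cite{gb}; see also
\cite{multilevel,survey}. It factors the matrix, realizes the shift of the rows
by a unitary matrix, and diagonalizes the latter. Chao and Vandenberghe
\cite{cv} apply this method directly to the block matrices of continuous CS.

In this paper, we show that it suffices to find \emph{one} sinusoid in the range
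of the Toeplitz block, and that this takes only a few lines. A step of Gaussian
elimination then removes the sinusoid and lowers the rank. The two tools are
old. Kernel polynomials come from the classical derivation. The elimination step
is Wedderburn's rank reduction \cite{cfg}; it is familiar from cones generated
by rank-one matrices \cite{hildebrand}, and it is used once in
\cite[Remark 1]{multilevel} to pass from an invertible Toeplitz matrix to a
singular one. Our contribution is to combine them so that elimination continues
through the singular case and becomes the whole proof. We also shorten the proof
of the recovery guarantee. All three theorems are proved at full strength, and
no cited result is used in the proofs.

\section{Exact Recovery and Rank Minimization via Elementary Arguments}

\subsection{Atoms and the Atomic $\ell_0$ Norm}

Let $\m{a}(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}]^T$ for $f\in[0,1)$. An
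\emph{atom} is a matrix $\m{a}(f)\m{\phi}$ with $\m{\phi}\in\bC^{1\times L}$ and
$\norm{\m{\phi}}_2=1$. An \emph{atomic decomposition} of
$\m{Y}\in\bC^{N\times L}$ is an expression
\begin{equation}
\m{Y}=\sum_{k=1}^{K}c_k\m{a}(f_k)\m{\phi}_k,\qquad
c_k>0,\quad \norm{\m{\phi}_k}_2=1. \label{eq:dec}
\end{equation}
The atomic $\ell_0$ norm $\norm{\m{Y}}_{\cA,0}$ is the least possible $K$, and
the atomic norm $\norm{\m{Y}}_{\cA}$ is the infimum of $\sum_kc_k$. Both vanish
at $\m{Y}=\m{0}$. Note that $\m{a}(f)\m{s}$ is $\norm{\m{s}}_2$ times an atom
for every $\m{s}\in\bC^{1\times L}$.

A subscript $\m{\Omega}$ selects the rows indexed by a set
$\m{\Omega}\subset\{1,\dots,N\}$. Given these rows of a signal $\m{Y}^o$, the
recovery problem of \cite{ccs} is
\begin{equation}
\min_{\m{Y}}\norm{\m{Y}}_{\cA,0},\ \text{ subject to }
\m{Y}_{\m{\Omega}}=\m{Y}^o_{\m{\Omega}}. \label{eq:P0}
\end{equation}

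\subsection{Exact Recovery via a Dimension Count}

\begin{defi}[Spark \cite{ccs}]
The spark of the dictionary
$\cA^1_{\m{\Omega}}=(\m{a}_{\m{\Omega}}(f))_{f\in[0,1)}$ is the least number of
distinct frequencies whose vectors $\m{a}_{\m{\Omega}}(f)$ are linearly
dependent.
\end{defi}

\begin{thm}[{\cite[Theorem 2]{ccs}}]\label{thm:unique}
Let $\m{Y}^o$ have a decomposition \eqref{eq:dec} with $K$ distinct frequencies,
where
\begin{equation}
K<\frac{\spark(\cA^1_{\m{\Omega}})-1+\rank(\m{Y}^o_{\m{\Omega}})}{2}.
\label{eq:bound}
\end{equation}
Then $\m{Y}^o$ is the only optimizer of \eqref{eq:P0},
$\norm{\m{Y}^o}_{\cA,0}=K$, and, up to order, $\m{Y}^o$ has no other
decomposition into $K$ atoms.
\end{thm}

\begin{proof}
Take any decomposition of a feasible $\m{Y}$ into at most $K$ atoms. Let $G$ be
its set of frequencies, $F=\{f_1,\dots,f_K\}$ and
$\sigma=\spark(\cA^1_{\m{\Omega}})$. Write $\cV_S$ for the span of
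$\m{a}_{\m{\Omega}}(f)$, $f\in S$. The columns of $\m{Y}^o_{\m{\Omega}}$ lie in
both $\cV_F$ and $\cV_G$, so
\[
\dim\cV_{F\cup G}=\dim\cV_F+\dim\cV_G-\dim(\cV_F\cap\cV_G)
\le 2K-\rank(\m{Y}^o_{\m{\Omega}})<\sigma-1 .
\]
Any $\sigma-1$ distinct frequencies give independent vectors. Hence $F\cup G$
has fewer than $\sigma-1$ elements, and its vectors are independent. The
equality $\m{Y}_{\m{\Omega}}=\m{Y}^o_{\m{\Omega}}$ therefore forces the two
decompositions to have the same total coefficient at every frequency. In
particular, each $f_k$ occurs in the decomposition of $\m{Y}$. As that
decomposition has at most $K$ terms, it is the given one, and $\m{Y}=\m{Y}^o$.
\end{proof}

Bounds of the form \eqref{eq:bound} go back to Wax and Ziskind \cite{wz} and to
Chen and Huo \cite{ch}. The usual argument \cite{ch,exact} splits the two
supports into shared and unshared parts and estimates the nullity of the
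resulting block matrix from both sides. Intersecting the spans makes this
bookkeeping unnecessary. The dimension formula was applied to two competing
supports by Tropp \cite[Lemma 3]{tropp} in his study of generic signals.

\subsection{Rank Characterization via Gaussian Elimination}

Call $\m{U}$ a \emph{completion} of $\m{Y}\in\bC^{N\times L}$ if
\begin{equation}
\m{U}=\begin{bmatrix}\m{W}&\m{Y}^H\\ \m{Y}&\m{T}\end{bmatrix}\ge\m{0}
\label{eq:U}
\end{equation}
for some $\m{W}\in\bC^{L\times L}$ and some Hermitian Toeplitz
$\m{T}\in\bC^{N\times N}$. One always exists: take $\m{W}=\m{Y}^H\m{Y}$ and
$\m{T}=\m{I}$. The main theorem reads as follows.

\begin{thm}[{\cite[Theorem 3]{ccs}}]\label{thm:rank}
For every $\m{Y}\in\bC^{N\times L}$, $\norm{\m{Y}}_{\cA,0}$ is the minimum of
$\rank(\m{U})$ over the completions $\m{U}$ of $\m{Y}$.
\end{thm}

The only property of a PSD matrix $\m{P}$ that we need is the Cauchy--Schwarz
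inequality
\begin{equation}
|\m{w}^H\m{P}\m{x}|^2\le(\m{w}^H\m{P}\m{w})(\m{x}^H\m{P}\m{x}). \label{eq:CS}
\end{equation}
It shows in particular that $\m{x}^H\m{P}\m{x}>0$ whenever
$\m{P}\m{x}\ne\m{0}$. The next lemma supplies the pivot.

\begin{lem}\label{lem:pivot}
If $\m{T}\neq\m{0}$ is PSD and Toeplitz, then $\m{T}\m{q}=\m{a}(f)$ for some
$\m{q}\in\bC^N$ and $f\in[0,1)$.
\end{lem}

\begin{proof}
This is clear if $\m{T}$ is invertible. Otherwise, identify each vector
$[p_0,\dots,p_{N-1}]^T$ with the polynomial $\sum_jp_jz^j$, and take a nonzero
$\m{p}\in\ker\m{T}$ of least degree. It is not constant, because the first
column of $\m{T}$ determines $\m{T}$ and so is nonzero. Factor
$\m{p}=(z-\alpha)\m{q}$ and put $\m{v}=\m{T}\m{q}$. Then
$\m{T}(z\m{q})=\alpha\m{v}$, and $\m{v}\ne\m{0}$ by minimality. The vector
$z\m{q}$ is $\m{q}$ shifted down one place, so the Toeplitz property
$T_{j+1,k+1}=T_{jk}$ gives the first equality in each of
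\[
v_j=[\m{T}(z\m{q})]_{j+1}=\alpha v_{j+1}\quad(0\le j\le N-2),\qquad
\m{q}^H\m{T}\m{q}=(z\m{q})^H\m{T}(z\m{q})=|\alpha|^2\,\m{q}^H\m{T}\m{q}.
\]
Since $\m{q}^H\m{T}\m{q}>0$, the second relation gives $\alpha=e^{-i2\pi f}$ for
some $f$. The first then gives $\m{v}=v_0\m{a}(f)$, where $v_0\neq0$. Divide
$\m{q}$ by $v_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
For $\m{s}\in\bC^{1\times L}$, the matrix
\begin{equation}
\m{R}(f,\m{s})=\begin{bmatrix}\m{s}^H\\ \m{a}(f)\end{bmatrix}
\begin{bmatrix}\m{s}^H\\ \m{a}(f)\end{bmatrix}^H
\end{equation}
is a rank-one completion of $\m{a}(f)\m{s}$. Summing over a shortest
decomposition of $\m{Y}$ gives a completion of rank at most
$\norm{\m{Y}}_{\cA,0}$.

Conversely, we prove $\norm{\m{Y}}_{\cA,0}\le\rank(\m{U})$ for all $\m{Y}$ and
all completions \eqref{eq:U}, by induction on the rank. If $\m{T}=\m{0}$, which
covers rank zero, then $\m{Y}=\m{0}$ by \eqref{eq:CS}. Otherwise take $\m{q}$
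and $f$ from Lemma \ref{lem:pivot}, and put
\[
\m{x}=\begin{bmatrix}\m{0}\\ \m{q}\end{bmatrix},\qquad \m{s}=\m{q}^H\m{Y},
\qquad\text{so that}\qquad
\m{U}\m{x}=\begin{bmatrix}\m{s}^H\\ \m{a}(f)\end{bmatrix}\ne\m{0}
\quad\text{and}\quad d=\m{x}^H\m{U}\m{x}>0 .
\]
Eliminate along $\m{x}$:
\begin{equation}
\m{U}'=\m{U}-\frac{\m{U}\m{x}\m{x}^H\m{U}}{\m{x}^H\m{U}\m{x}}
=\m{U}-d^{-1}\m{R}(f,\m{s}). \label{eq:step}
\end{equation}
By the first expression and \eqref{eq:CS}, $\m{U}'$ is PSD. Its kernel contains
both $\ker\m{U}$ and $\m{x}\notin\ker\m{U}$, so $\rank(\m{U}')<\rank(\m{U})$. By
the second expression, $\m{U}'$ is a completion of
$\m{Y}'=\m{Y}-d^{-1}\m{a}(f)\m{s}$. The induction hypothesis now gives
\[
\norm{\m{Y}}_{\cA,0}\le\norm{\m{Y}'}_{\cA,0}+1\le\rank(\m{U}')+1\le\rank(\m{U}).
\qedhere
\]
\end{proof}

By Theorem \ref{thm:rank}, problem \eqref{eq:P0} amounts to minimizing the rank
of \eqref{eq:U} subject to $\m{Y}_{\m{\Omega}}=\m{Y}^o_{\m{\Omega}}$, which is
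the link to LRMC. To see what has been saved, recall that the route through
\cite{gb,cv} rests on three theorems:
\begin{enumerate}
\item a PSD matrix of rank $r$ equals $\m{V}\m{V}^H$ for some $\m{V}$ with $r$
columns;
\item two matrices of the same size with $\m{V}_1\m{V}_1^H=\m{V}_2\m{V}_2^H$
satisfy $\m{V}_2=\m{V}_1\m{Q}$ for some unitary $\m{Q}$;
\item a unitary matrix has an orthonormal basis of eigenvectors.
\end{enumerate}
Our induction is just the Cholesky proof of the first, with a particular choice
of pivots. The second and third are replaced by Lemma \ref{lem:pivot}, which
needs only one root of a polynomial, as the third already does to get its first
eigenvalue. In contrast to the classical route, we never ask whether the roots
are simple, how the degree of $\m{p}$ relates to the rank, or how to solve for
the weights.

\section{Convex Relaxation and Retrieval via the Same Step}

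\subsection{Trace Characterization of the Atomic Norm}

Following the trace instead of the rank through \eqref{eq:step} gives the convex
version of the theorem.

\begin{thm}[{\cite[Theorem 4]{ccs}}]\label{thm:trace}
For every $\m{Y}\in\bC^{N\times L}$, $\norm{\m{Y}}_{\cA}$ is the minimum of
$\frac{1}{2\sqrt N}\tr(\m{U})$ over the completions $\m{U}$ of $\m{Y}$.
\end{thm}

\begin{proof}
The minimum exists because the completions with trace below a given bound,
equality allowed, form a compact set. We have
$\tr\m{R}(f,\m{s})=\norm{\m{s}}_2^2+N\ge2\sqrt N\norm{\m{s}}_2$. A decomposition
\eqref{eq:dec} yields the completion
$\sum_k\frac{c_k}{\sqrt N}\m{R}(f_k,\sqrt N\m{\phi}_k)$, whose trace is
$2\sqrt N\sum_kc_k$. So the minimum is at most $\norm{\m{Y}}_{\cA}$. For the
reverse inequality, induct on the rank as before. The case $\m{T}=\m{0}$ is
trivial, and otherwise \eqref{eq:step} gives
\[
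2\sqrt N\norm{\m{Y}}_{\cA}
\le2\sqrt N\norm{\m{Y}'}_{\cA}+2\sqrt N\,d^{-1}\norm{\m{s}}_2
\le\tr(\m{U}')+d^{-1}\tr\m{R}(f,\m{s})=\tr(\m{U}).\qedhere
\]
\end{proof}

\subsection{Reading Off the Frequencies and Amplitudes}

In exact arithmetic the proof is an algorithm: each step outputs a frequency $f$
together with its amplitudes $d^{-1}\m{s}$. Started from a completion of least
rank or least trace, it returns a decomposition that attains
$\norm{\m{Y}}_{\cA,0}$ or $\norm{\m{Y}}_{\cA}$, respectively. Started from
$\m{W}=\m{0}$ and $\m{Y}=\m{0}$, it writes any PSD Toeplitz $\m{T}$ as
$\sum_kd_k^{-1}\m{a}(f_k)\m{a}(f_k)^H$ with at most, and hence exactly,
$\rank(\m{T})$ terms. The existence of the Vandermonde decomposition is thus a
by-product of the argument.

\section{Conclusion}

The link between continuous CS and LRMC was derived here from one root of a
kernel polynomial and one repeated elimination step. The same step proved the
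semidefinite formula for the atomic norm, and a dimension count proved the
recovery guarantee. Beyond counting dimensions, the proofs of the rank and
recovery theorems use only the fundamental theorem of algebra and the
Cauchy--Schwarz inequality.

\end{document}
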